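\documentclass[11pt]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\def\qed{\hfill\rule{2mm}{2mm}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\OPT}{\mathit{OPT}}
\newtheorem{observation}{Observation}
\def\watch{\textsc{Persistence}}

\begin{document}

\title{Delete and Reinsert: A Short Analysis of\\ Thresholds in a Stream Buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the \watch\ problem, a stream of $n$ items crosses a buffer with two locations. An observer may collect the value of an item twice, at the price of missing the next item. Georgiou, Karakostas, Kranakis and Krizanc studied streams that are random permutations of, or uniform iid samples from, a finite set of distinct nonnegative values. They proved that following the items whose value reaches the median is asymptotically $2/3$-competitive, and gave a refined guarantee for $c$-dense sets of values. We give one short proof of these results for both input models, with an explicit factor $1-3/n$ for streams of finite length. The proof rests on the fact that deleting an item from the stream changes the number of followed items by at most one. It needs no recurrences, binomial identities or generating functions.
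\end{abstract}

\section{Introduction}

Picture an inspector at a conveyor belt, who is paid the value of an item for every step she spends looking at it. She may walk along with an item for one extra step, but the next item then passes behind her back. A natural rule is to follow an item exactly when its value reaches a fixed threshold. How does she compare with an inspector who knows the whole stream in advance?

This is the \watch\ problem of Georgiou, Karakostas, Kranakis and Krizanc~\cite{GKKK}. Their main theorem concerns random permutations and uniform iid streams over a finite set of distinct nonnegative values. It says that the median threshold asymptotically earns at least $2/3$ of the offline optimum. The difficult step is to find the probability that a given item of a random permutation is seen. This depends on whether its predecessor was seen, which depends on the item before, and so on. We show that this chain of dependencies never has to be unwound.

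{\bf Related Work: }
In~\cite{GKKK}, the probability above is computed from a recurrence in three parameters. The solution is an alternating binomial sum. One appendix adds these sums over all positions, and another finds the limit of the result. Iid streams receive a separate analysis, through a second recurrence and generating functions. We know of no other proof of these results. Our comparisons and theorem numbers refer to the arXiv version of~\cite{GKKK}; we have not seen the full text of the journal version.

The model, the algorithm, the asymptotic guarantees and the limiting payoff formulas below are all due to~\cite{GKKK}. We also keep three of their elementary steps: the computation of the offline optimum, its estimate by splitting the values at the threshold, and the item-by-item accounting of the online payoff. Our contribution is the argument that replaces their two recurrences and the calculations that follow from them.

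Comparing a random input with the same input minus one element is a standard device, familiar from backwards analysis~\cite{Seidel} and from the sampling lemma of G\"artner and Welzl~\cite{GW}. To cover both input models at once we use independent values in random order, which is the setting of the prophet secretary problem~\cite{EHLM}. Median thresholds in prophet inequalities go back to Samuel-Cahn~\cite{SC}, and Correa et al.~\cite{Trading} analyze them for a trading problem with iid or randomly ordered prices. Other problems in which accepting an item blocks later ones appear in~\cite{APS,FPCS}. Our proofs do not invoke any result from these papers or from~\cite{GKKK}.

\subsection{High Level Summary of the Proof \& Outline of the Paper}

Call an item \emph{heavy} if its value reaches the threshold, and let $\rho$ be the expected fraction of heavy items. Take one item out of the stream and put it back at a random place. It is missed exactly when it lands right behind a seen heavy item. The number of such places hardly depends on which item was taken out, so all items are seen with nearly the same probability $q$. The fraction of such places is then about $\rho q$. Hence $1-q\approx\rho q$, that is, $q\approx 1/(1+\rho)$.

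At the median $q\approx 2/3$. On average, the online observer therefore collects an item from the lower half about $2/3$ times, and one from the upper half about $4/3$ times. For the offline observer these numbers are at most $1$ and $2$, which explains the ratio.

Section~\ref{sec:prelim} gives the definitions and states the main theorems. Section~\ref{sec:performance} derives the offline and online payoffs, and Section~\ref{sec:competitive} compares them. Section~\ref{sec:open} contains a side remark on a better threshold, and some questions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Model \& Problem Definition}

Items with values $v_1,\dots,v_n$, where $n\ge3$, pass through two locations $L_0,L_1$. At time $t=1,\dots,n$, location $L_0$ holds $v_t$ and, if $t\geq2$, location $L_1$ holds $v_{t-1}$. The observer starts at $L_0$ and may change location between steps. At each step she earns the value at her location. An online observer learns only the values she earns, whereas an offline observer knows the whole stream.

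Fix values $0\le a_0<a_1<\dots<a_{m-1}$, where $m\ge2$. There are two random input models.
\begin{itemize}
\item \emph{Random permutations:} $m=n$, and the stream lists the $a_i$ in uniformly random order.
\item \emph{Iid streams:} the $v_t$ are independent, with $\Prob[v_t=a_i]=p_i$. The stream is \emph{uniform} if every $p_i$ equals $1/m$.
\end{itemize}
The \emph{relative payoff} of an observer is her expected total payoff divided by $n$.

\subsection{On \watch\ Strategies}

We write $\OPT$ for the best relative payoff of an offline observer. Both locations are available to her at every step after the first, which gives the following.

\begin{observation}\label{obs:opt}
An optimal offline observer earns $v_1$ at time $1$, and $\max\{v_{t-1},v_t\}$ at each time $t\ge2$.
\end{observation}

Given a number $T$, a value or item is \emph{heavy} if it is at least $T$, and \emph{light} otherwise. The algorithm \emph{Threshold}$(T)$ goes to $L_1$ after observing a heavy item at $L_0$. In every other case its next location is $L_0$. We write $\ALG$ for its relative payoff. An item is \emph{seen} if the algorithm is at $L_0$ when the item arrives, and \emph{missed} otherwise. The next observation restates the rule in these terms.

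\begin{observation}\label{obs:alg}
An item is missed if and only if it comes immediately after a seen heavy item. A missed item pays nothing. A seen item pays its value once, and pays it a second time if it is heavy and is not the last item.
\end{observation}

\subsection{Competitive Analysis for Random Input Streams: The Statements}

The following are Theorems 1 and 2 of~\cite{GKKK}, with explicit error terms. Letting $n\to\infty$ gives the asymptotic guarantees proved there. For iid streams, $m$ may be fixed or may grow with $n$. When $m$ is even, the median is the mean of the two middle values, so for every $m$ exactly $\lceil m/2\rceil$ values reach it.\footnote{As in Sections 3 and 4 of~\cite{GKKK}, the $a_i$ are distinct. If values repeat, ties must be broken by a fixed ranking, so that exactly the intended number of them count as heavy. The bounds \eqref{eq:alg} and \eqref{eq:opt} below then hold by continuity, and the guarantees follow in the same way.}

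\begin{theorem}\label{thm:median}
Let the input be a random permutation or a uniform iid stream, and let $T$ be the median of $a_0,\dots,a_{m-1}$. Then
\[
\frac{\ALG}{\OPT}\ \ge\ \Bigl(1-\frac3n\Bigr)\cdot\frac23 .
\]
In both models, $2/3$ is the largest asymptotic ratio that this threshold guarantees for all sets of values.
\end{theorem}

\begin{definition}[$c$-dense streams~\cite{GKKK}]
For $0<c\le1/2$, a stream is \emph{$c$-dense} if the $\lfloor cm\rfloor$ largest of the values $a_i$ sum to $(1-c)\sum_i a_i$.
\end{definition}

\begin{theorem}\label{thm:dense}
Let the input be a $c$-dense random permutation or a $c$-dense uniform iid stream, and let $T$ be the $\lfloor cm\rfloor$-th largest of the values $a_i$. Then
\[
\frac{\ALG}{\OPT}\ \ge\ \Bigl(1-\frac3n\Bigr)\cdot\frac{2-c}{2(1-c)(1+c)^2}.
\]
\end{theorem}

\section{Random Permutations and iid Streams Together}

Both input models are cases of the following one. There are $n$ labelled items, whose values $X_1,\dots,X_n$ are independent and nonnegative, with finite means. They arrive in a uniformly random order that is independent of the values. We call this a \emph{shuffled stream}. Constant $X_j$ give a random permutation. Identically distributed $X_j$ give an iid stream, since shuffling does not change its distribution. We put
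\[
\rho=\Prob[v_1\ge T],\qquad \mu=\E[v_1],\qquad \mu^+=\E\bigl[v_1\mathbf 1_{\{v_1\ge T\}}\bigr].
\]

\subsection{Performance of Offline and Online Algorithms}
\label{sec:performance}

\begin{theorem}\label{thm:offline}
Let $B=m^{-2}\sum_{i=0}^{m-1}(2i+1)a_i$. For a random permutation or a uniform iid stream, $(1-1/n)B\le\OPT\le B$.
\end{theorem}

\begin{proof}
By Observation~\ref{obs:opt}, $\OPT=\mu/n+(1-1/n)M$, where $M=\E[\max\{v_1,v_2\}]$. For a permutation, $a_i$ is the maximum of $i$ unordered pairs. Thus $M=\binom n2^{-1}\sum_i i\,a_i$, which gives $\OPT=B$. For a uniform iid stream, $a_i$ is the maximum of $2i+1$ of the $m^2$ ordered pairs. Thus $M=B$, and the claim follows from $0\le\mu\le M$.
\qed\end{proof}

The online payoff is given by the next theorem, whose proof occupies the rest of this subsection.

\begin{theorem}\label{thm:online}
For every shuffled stream and every threshold $T$,
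\[
\Bigl|\,\ALG-\frac{\mu+\mu^+}{1+\rho}\,\Bigr|\ \le\ \frac{3\mu}{n}.
\]
\end{theorem}

For a sequence $w$ of items, let $D(w)$ be the number of heavy items that Threshold sees when it is run on $w$.

\begin{lemma}[Deletion]\label{lem:delete}
If $w'$ is obtained from $w$ by deleting one item, then $D(w)-D(w')\in\{0,1\}$.
\end{lemma}

\begin{proof}
By Observation~\ref{obs:alg}, the items of a maximal run of $r$ heavy items are alternately seen and missed, and the first is seen. So the run contributes $\lceil r/2\rceil$ to $D$. Deleting a heavy item shortens one run by one. Deleting a light item joins the runs on its two sides, of lengths $r,s\ge0$. The respective losses are $\lceil r/2\rceil-\lceil (r-1)/2\rceil$ and $\lceil r/2\rceil+\lceil s/2\rceil-\lceil (r+s)/2\rceil$, and each is $0$ or $1$.
\qed\end{proof}

\begin{lemma}[Reinsertion]\label{lem:insert}
In a shuffled stream, the event that item $j$ is seen is independent of $X_j$, and its probability $q_j$ satisfies $\bigl|q_j-\frac1{1+\rho}\bigr|\le\frac1n$.
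\end{lemma}

\begin{proof}
Generate the stream $w$ by shuffling the other $n-1$ items into a sequence $w_{-j}$, and then inserting item $j$ at one of the $n$ possible places, uniformly at random. The insertion has no effect on the items that precede $j$. Hence $j$ is missed exactly when it is placed immediately after one of the $D(w_{-j})$ seen heavy items of $w_{-j}$. This event is independent of $X_j$, and its probability is $1-q_j=\E[D(w_{-j})]/n$.

Put $d=\E[D(w)]/n$. By Lemma~\ref{lem:delete}, all of $q_1,\dots,q_n$ lie in the interval
\[
I=[\,1-d,\ 1-d+1/n\,].
\]
Let $h_j=\Prob[X_j\ge T]/n$, so that $\sum_j h_j=\rho$. The independence just proved gives $d=\sum_j h_jq_j$. Therefore
\[
\frac1{1+\rho}=\frac{(1-d)+\sum_j h_jq_j}{1+\sum_j h_j}.
\]
The right side is a weighted average of points of $I$, so it also lies in $I$. As $I$ has length $1/n$, the lemma follows.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:online}]
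Let $Y_j=2X_j$ if item $j$ is heavy, and $Y_j=X_j$ otherwise. Then $\frac1n\sum_j\E[Y_j]=\mu+\mu^+\le2\mu$. By Observation~\ref{obs:alg}, the total payoff is the sum of $Y_j$ over the seen items, less a correction of $0$ or $v_n$ for the last item. By the independence in Lemma~\ref{lem:insert}, $\ALG$ is therefore within $\mu/n$ of $\frac1n\sum_j q_j\,\E[Y_j]$. By the same lemma, replacing every $q_j$ with $1/(1+\rho)$ changes this expression by at most $2\mu/n$.
\qed\end{proof}

\begin{remark}
We have also recovered the four payoff formulas of~\cite{GKKK} (Theorems 3--6 there). The offline formulas are the values of $M$. For permutations $M$ was computed above. For any iid stream, the identity $\max\{x,y\}=x+\max\{y-x,0\}$ gives $M=\sum_ip_ia_i+\sum_{i<j}p_ip_j(a_j-a_i)$.

The online formulas are cases of Theorem~\ref{thm:online}. Suppose that a permutation has $k$ heavy values with sum $A^+$, and light values with sum $A^-$. Its expected total payoff is then $(A^-+2A^+)/(1+k/n)$, up to a relative error of $3/n\cdot(1+k/n)\le 6/n$. For an iid stream with $T=a_r$, the relative payoff tends to $\bigl(\sum_{i<r}p_ia_i+2\sum_{i\ge r}p_ia_i\bigr)/\bigl(1+\sum_{i\ge r}p_i\bigr)$.
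\end{remark}

\subsection{Competitive Analysis}
\label{sec:competitive}

Let the input be a random permutation or a uniform iid stream. Then $\mu=\frac1m\sum_ia_i$, and $\rho$ is the fraction of the $a_i$ that are heavy. Let $\lambda=\mu^+/\mu$ be their share of $\sum_i a_i$. Since they are the largest values, $\rho\le\lambda\le1$. Theorem~\ref{thm:online} therefore gives
\begin{equation}\label{eq:alg}
\frac{\ALG}{\mu}\ \ge\ \frac{1+\lambda}{1+\rho}-\frac3n\ \ge\ \Bigl(1-\frac3n\Bigr)\frac{1+\lambda}{1+\rho}.
\end{equation}
The coefficient $(2i+1)/m$ is at most $2-1/m$ for every $i$, and at most $2-2\rho-1/m$ when $a_i$ is light. Theorem~\ref{thm:offline} therefore gives
\begin{equation}\label{eq:opt}
\frac{\OPT}{\mu}\ \le\ 2-2\rho(1-\lambda)-\frac1m .
\end{equation}

\begin{proof}[of Theorem~\ref{thm:median}]
At the median, $\frac12\le\rho\le\frac12+\frac1{2m}$. So the right side of~\eqref{eq:opt} is at most $1+\lambda-\frac1m\le(1+\lambda)(1-\frac1{2m})$. Dividing \eqref{eq:alg} by this bound proves the guarantee, because
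\[
(1+\rho)\Bigl(1-\frac1{2m}\Bigr)\le1+\rho-\frac1{2m}\le\frac32 .
\]
For tightness, take $m$ even and $a_{m-1}=1$, and let the other values tend to $0$. Then $\rho=1/2$, $\lambda\to1$ and $B/\mu\to2-1/m$. By Theorems~\ref{thm:offline} and~\ref{thm:online}, the limit of $\ALG/\OPT$ is at most $\frac{4/3+3/n}{(1-1/n)(2-1/m)}$. This tends to $2/3$ as $m,n\to\infty$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:dense}]
Now $\lambda=1-c$ and $c-\frac1m<\rho\le c\le\frac12$. The right side of~\eqref{eq:alg} is at least $(1-\frac3n)\frac{2-c}{1+c}$. The right side of~\eqref{eq:opt} is at most $2-2c^2-\frac{1-2c}m\le2(1-c)(1+c)$. Dividing gives the claim.
\qed\end{proof}

The same asymptotic guarantee holds for families that are only asymptotically $c$-dense, meaning that $\rho\to c$ and $\lambda\to1-c$ as $n\to\infty$. To see this, drop the term $-1/m$ from~\eqref{eq:opt} and pass to the limit in \eqref{eq:alg} and~\eqref{eq:opt}.

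\section{A Remark and Open Problems}
\label{sec:open}

The median is not the best quantile to use. The next statement is not needed for the results above, but it follows quickly from the same formulas.

\begin{proposition}
For a random permutation or a uniform iid stream, every threshold with $\rho\ge1/4$ satisfies $\ALG/\OPT\ge(1-3/n)/(1+\rho)$. In particular, if $4$ divides $m$, then the threshold $a_{3m/4}$ has asymptotic ratio at least $4/5$.
\end{proposition}

\begin{proof}
By~\eqref{eq:alg} and Theorem~\ref{thm:offline}, it suffices to show that
\[
B\ \le\ \mu+\mu^+=\frac1m\sum_i a_i+\frac1m\sum_{i\ge(1-\rho)m}a_i .
\]
For fixed $\rho$, both sides are linear in $(a_0,\dots,a_{m-1})$. This vector is a nonnegative combination of vectors of the form $(0,\dots,0,1,\dots,1)$, so it is enough to check those. If a fraction $u$ of the entries are ones, the left side is $1-(1-u)^2=u+u(1-u)$ and the right side is $u+\min\{u,\rho\}$. Finally, $u(1-u)\le\min\{u,1/4\}$.
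\qed\end{proof}

We have not determined the best ratio that a threshold can guarantee on $c$-dense streams, for which Theorem~\ref{thm:dense} gives only a lower bound. We also leave aside the questions of~\cite{GKKK} about longer buffers and about observers with no statistical advice. It would be interesting to know for which rules of movement in a longer buffer an analogue of Lemma~\ref{lem:delete} holds.

\end{document}
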